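\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex}

\newcommand{\gap}{\vspace{1ex}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lplus}{\Lambda_{+}}
\newcommand{\lpp}{\Lambda_{++}}

\title{Rank-one elements, triangular frames, and optimal barriers in hyperbolic systems}
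\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a hyperbolic system $(\V,p,e)$ of degree $n$, the function $-\log p$ is a self-concordant barrier for the hyperbolicity cone, with parameter $n$. We determine exactly when no barrier has a smaller parameter. Differentiating $p$ along a rank-one element gives a hyperbolic system of degree $n-1$; we call a sequence of $n$ such steps a triangular frame. We prove that $-\log p$ is optimal if and only if a triangular frame exists. In every other case, $-\log p+\gamma\log\ell$ is a barrier with parameter $n-\gamma$, for an explicit linear form $\ell$ and an explicit $\gamma>0$. This turns the theorem of Gowda, Jeong, and Shukla on scaled Jordan frames and minimal polynomials into a necessary and sufficient condition for minimality among all barriers. We also show that $-\log p$ is the only optimal barrier when the rank-one elements span $\V$. As applications, we characterize the linear matrix inequalities whose log-determinant barrier is optimal, settle this question for generic moment relaxations, and show that it is NP-hard in general.
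\end{abstract}

\section{Introduction}

Hyperbolic polynomials owe their place in optimization to a theorem of G\"uler \cite{guler}: each of them yields a self-concordant barrier whose parameter is its degree. Starting from the scaled Jordan frames of Gowda, Jeong, and Shukla \cite{gjs}, we determine when this barrier cannot be improved. We first describe the setting.

\gap
Let $\V$ be a real vector space of finite dimension and let $p$ be a form of degree $n$ on $\V$ with $p(e)>0$. The triple $(\V,p,e)$ is a \emph{hyperbolic system} if $t\mapsto p(te-x)$ is real-rooted for every $x\in\V$ \cite{garding, bgls}. The roots $\lambda_1(x)\geq\cdots\geq\lambda_n(x)$ are the \emph{eigenvalues} of $x$. The elements with nonnegative eigenvalues form the \emph{hyperbolicity cone} $\lplus$, whose interior is denoted by $\lpp$. By a \emph{rank-one element} we always mean an element of $\lplus$ with exactly one nonzero eigenvalue.

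\gap
A barrier with parameter $\nu$ gives an interior-point method with $O(\sqrt{\nu}\log(1/\varepsilon))$ iterations \cite{nn}. It therefore matters whether $p$ is \emph{minimal}, that is, of least degree among the hyperbolic polynomials that define $\lplus$. Ito and Louren\c{c}o \cite{ito} proved minimality when $\lplus$ is pointed and generated by rank-one elements (an ROG-cone). Gowda, Jeong, and Shukla \cite[Theorem 3.12]{gjs} showed that it is enough to have a \emph{scaled Jordan frame}: finitely many rank-one elements with sum in $\lpp$. They also observed that this condition is not necessary.

Minimality compares $-\log p$ only with other barriers of the same form. The complexity question behind it is whether $\nu^*(p)=n$, where $\nu^*(p)$ is the infimum of the parameters of \emph{all} self-concordant barriers for $\lplus$. When this holds, we call $-\log p$ \emph{optimal}.

\gap
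Both outcomes are known to occur. Nesterov and Nemirovskii \cite{nn} proved optimality for the orthant, the Lorentz cone, and the semidefinite cone, but found a better barrier for the epigraph of the spectral norm. G\"uler and Tun\c{c}el \cite{gt} showed that the optimal parameter of a homogeneous cone is its rank, which can be less than the degree of its minimal polynomial. For arbitrary proper cones, there are lower bounds due to Nesterov \cite{nesterov04} and Hildebrand \cite{hildebrand13}, and the dimension is an upper bound \cite{hildebrand14}. Recent work includes a barrier of Lee--Sidford type for semidefinite constraints \cite{songzhang} and the exact parameter of the three-dimensional power cone \cite{zfd}. To our knowledge, no necessary and sufficient condition for the optimality of $-\log p$ has been given, even when $p$ is the determinant of a linear matrix pencil.

\gap
The answer turns out to depend only on rank-one elements, provided that they are chosen one at a time. Choose a rank-one element $c_1$ for $p$ and pass to the directional derivative $\partial_{c_1}p$, which is again hyperbolic. Choose a rank-one element $c_2$ for this new polynomial, and continue. If $n$ steps can be made, we call $(c_1,\ldots,c_n)$ a \emph{triangular frame}. Our main result, Theorem \ref{main}, says that
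\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{$-\log p$ is optimal if and only if $(\V,p,e)$ has a triangular frame. If any barrier has a smaller parameter, then so does one of the form $-\log p+\gamma\log\ell$ with $\ell$ linear.}
\end{minipage}
\end{center}
In addition, we show that
\begin{itemize}
\item the outcome of the procedure does not depend on the choices made;
\item for $n\geq3$, the barrier of a generic hyperbolic polynomial is not optimal;
\item alternating the procedure with passage to a minimal polynomial gives the exact value of $\nu^*$ whenever it reaches degree zero;
\item the polynomial at which the procedure stops determines which derivative systems have optimal barriers;
\item if the rank-one elements span $\V$, then $-\log p$ is the only optimal barrier, up to an additive constant;
\item the standard barrier of a moment relaxation with generic homogeneous constraints is optimal exactly when the constraints have a common nonzero real zero;
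\item deciding the optimality of a log-determinant barrier is NP-hard.
\end{itemize}

\gap
The sufficiency of a triangular frame rests on Nesterov's lower bound \cite[Theorem 4.3.1]{nesterov04}. For necessity, we adapt the epigraph construction of \cite[Section 5.1]{nn}, and we take the shape of the correction $\gamma\log\ell$ from the spectral norm barrier of \cite[Proposition 5.4.6]{nn}. The principal new step is Theorem \ref{gain}: this correction is always available when there is no rank-one element.

\section{Preliminaries}

Throughout, $(\V,p,e)$ has degree $n\geq1$, and $\lplus$ is allowed to contain lines. We write $\lplus(p)$ and $\lpp(p)$ when several polynomials are present. A positive constant is regarded as a hyperbolic polynomial of degree zero, with cone $\V$.

By G\aa rding's theorem \cite{garding, renegar}, $\lpp$ is convex and is the connected component of $e$ in $\{p\neq0\}$. Moreover, $p$ is hyperbolic in every direction $x\in\lpp$, with the same cone. We denote the eigenvalues of $h$ in the direction $x$ by $\lambda^x_1(h)\geq\cdots\geq\lambda^x_n(h)$, and their sum by $\tr^x(h)$. The superscript is omitted when $x=e$. Thus
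\begin{equation}\label{factor}
p(x+th)=p(x)\prod_{j=1}^n\big(1+t\lambda^x_j(h)\big),\qquad \tr^x(h)=\frac{\partial_hp(x)}{p(x)}.
\end{equation}
The largest eigenvalue depends only on the cone:
\begin{equation}\label{gauge}
\lambda_1^x(h)=\min\{t\in\R: tx-h\in\lplus\}.
\end{equation}

We use the following form of the Helton--Vinnikov theorem, which settled the Lax conjecture.

\begin{proposition}\label{hv}\textup{\cite{hv, lpr}}
For $d\in\lpp$ and $x,y\in\V$, there are real symmetric $n\times n$ matrices $X$ and $Y$ such that
\[ p(td+rx+sy)=p(d)\det(tI+rX+sY)\quad(\forall\,t,r,s\in\R). \]
\end{proposition}

Let $\rank(h)$ be the number of nonzero eigenvalues of $h$. Proposition \ref{hv} with $d=e$ shows that $t\mapsto p(x+th)$ has degree $\rank(h)$ for every $x\in\lpp$. Hence $\rank(h)\leq k$ if and only if $\partial_h^{k+1}p$ is the zero polynomial. In particular,
\begin{equation}\label{rankone}
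c\text{ is a rank-one element}\iff \partial_c^2p=0\ \text{ and }\ \partial_cp(e)>0.
\end{equation}
The elements of rank zero form the subspace $\lplus\cap(-\lplus)$, and $p$ is invariant under translation by them.

\gap
The next result is standard. We include a proof because we need formula \eqref{schur}.

\begin{proposition}\label{derivative}
Let $a\in\lplus$ have positive rank and put $q=\partial_ap$. Then $(\V,q,e)$ is a hyperbolic system of degree $n-1$ and $\lpp(p)\subseteq\lpp(q)$. Given $x\in\lpp(p)$ and $h\in\V$, let $\mu_1,\ldots,\mu_{n-1}$ be the eigenvalues of $h$ in $(\V,q,x)$. Then there are real numbers $\beta,b_1,\ldots,b_{n-1}$ such that, for $t$ near zero,
\begin{equation}\label{schur}
\frac{p(x+th)}{q(x+th)}=\frac{p(x)}{q(x)}\bigg(1+\beta t-\sum_{j=1}^{n-1}\frac{b_j^2\,t^2}{1+t\mu_j}\bigg).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{hv}, $p(x+th+sa)=p(x)\det(I+tH+sA)$, where $A$ is positive semidefinite and nonzero. We may take $H$ diagonal. Then $q(x)=p(x)\trace(A)>0$. If $u$ is the unit vector with entries $\sqrt{A_{jj}/\trace(A)}$, then
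\[ \frac{q(x+th)}{p(x+th)}=\trace\big(A(I+tH)^{-1}\big)=\trace(A)\,u^T(I+tH)^{-1}u. \]
In a suitable orthonormal basis with first vector $u$, the matrix $H$ becomes
\[ \begin{pmatrix}\beta&b^T\\ b&\diag(\mu)\end{pmatrix},\qquad \beta\in\R,\quad b,\mu\in\R^{n-1}. \]
The Schur complement formula gives \eqref{schur}, and Cramer's rule gives $q(x+th)=q(x)\prod_j(1+t\mu_j)$. So $q$ is hyperbolic in the direction $x$, and the $\mu_j$ are the eigenvalues of $h$. Finally, $\lpp(p)\subseteq\lpp(q)$ because $q$ is positive on the connected set $\lpp(p)$.
\end{proof}

We write $D^kF(x)[h]$ for the $k$th derivative of $t\mapsto F(x+th)$ at $t=0$.

\begin{definition}\textup{\cite{nn}}
A convex $C^3$ function $F$ on $\lpp$ is a \emph{$\nu$-barrier} for $\lplus$ if it tends to $+\infty$ at every boundary point and, for all $x\in\lpp$ and $h\in\V$,
\begin{equation}\label{sc}
\big|D^3F(x)[h]\big|\leq2\big(D^2F(x)[h]\big)^{3/2},\qquad \big(DF(x)[h]\big)^2\leq\nu\,D^2F(x)[h].
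\end{equation}
The infimum of all $\nu$ for which a $\nu$-barrier exists is denoted by $\nu^*(p)$.
\end{definition}

For a constant polynomial, the zero function is a $0$-barrier. A function $F$ is \emph{logarithmically homogeneous} with parameter $\nu$ if $F(tx)=F(x)-\nu\log t$ for $t>0$. For convex $F$, this implies the second inequality in \eqref{sc}: the Hessian at $x$ pairs $x$ with $h$ to give $-DF(x)[h]$, it pairs $x$ with itself to give $\nu$, and the Cauchy--Schwarz inequality applies. By \eqref{factor}, the function $F=-\log p$ satisfies
\[ D^2F(x)[h]=\sum_j\lambda_j^x(h)^2,\qquad D^3F(x)[h]=-2\sum_j\lambda_j^x(h)^3. \]
This gives G\"uler's bound $\nu^*(p)\leq n$.

\gap
We need three familiar properties of barriers, which we express through eigenvalues.

\begin{proposition}\label{basic}
Let $F$ be a $\nu$-barrier for $\lplus$ and let $x\in\lpp$. Then
\begin{itemize}
\item[$(a)$] $\lambda_j^x(h)^2\leq D^2F(x)[h]$ for all $h\in\V$ and all $j$;
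\item[$(b)$] $-DF(x)[x]\leq\nu$;
\item[$(c)$] $-DF(x)[a]\geq\lambda_1^x(a)$ for all $a\in\lplus$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ By \cite[Theorem 2.1.1]{nn}, $D^2F(x)[u]<1$ implies $x+u\in\lpp$. If $\lambda_j^x(h)\neq0$, then $p$ vanishes at $x-h/\lambda_j^x(h)$, and $(a)$ follows.

$(b)$ As $F$ is not constant, $\nu>0$. The second inequality in \eqref{sc} says that the positive function $\exp(-F/\nu)$ is concave. Its tangent at $x$ is therefore nonnegative on $\lplus$, which means that $DF(x)[y-x]\leq\nu$ for all $y\in\lplus$. Take $y=0$.

$(c)$ Taking $y=x+ta$ and letting $t\to\infty$ gives $DF(x)[a]\leq0$ at every $x\in\lpp$. Put $f(t)=F(x+ta)$ and $\alpha=\lambda_1^x(a)$. For $t\geq0$ we have $f'(t)\leq0$ and $\lambda_1^{x+ta}(a)=\alpha/(1+t\alpha)$. By $(a)$,
\[ -f'(0)\geq\int_0^\infty f''(t)\,dt\geq\int_0^\infty\frac{\alpha^2}{(1+t\alpha)^2}\,dt=\alpha.\qedhere \]
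\end{proof}

\section{Rank-one chains, triangular frames, and the core}

\begin{definition}
A sequence $(c_1,\ldots,c_k)$ in $\V$, with $k\geq0$, is a \emph{rank-one chain} if each $c_i$ is a rank-one element of $(\V,p_{i-1},e)$, where
\[ p_0=p,\qquad p_i=\partial_{c_i}p_{i-1}. \]
The chain is \emph{maximal} if $p_k$ has no rank-one element. It is a \emph{triangular frame} if $k=n$.
\end{definition}

The elements $c_2,\ldots,c_k$ need not belong to $\lplus(p)$. The name comes from the matrix description in Corollary \ref{lmi}.

\begin{proposition}\label{scaled}
Every scaled Jordan frame contains a triangular frame.
\end{proposition}

\begin{proof}
Let $a_1,\ldots,a_N$ be rank-one elements with sum $d\in\lpp$, and suppose that a chain of length $i<n$ has been chosen from them. Since $d\in\lpp(p_i)$, we have $\sum_j\partial_{a_j}p_i(e)=\partial_dp_i(e)>0$. Since derivatives commute, $\partial_{a_j}^2p_i=0$ for all $j$. By \eqref{rankone}, some $a_j$ extends the chain.
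\end{proof}

The converse fails, as the first two examples show.

\begin{example}
On $\R^3$, let $e=(1,0,2)^T$ and
\[ p(x,y,z)=z(x^2-y^2)-x^3=\det\begin{pmatrix}z&x/\sqrt2&x/\sqrt2\\ x/\sqrt2&x+y&0\\ x/\sqrt2&0&x-y\end{pmatrix}. \]
Here $\lplus$ is the cone over the loop of a nodal cubic. Its only rank-one elements are the positive multiples of $c_1=(0,0,1)^T$, so there is no scaled Jordan frame. Since $\partial_{c_1}p=x^2-y^2$, the vectors $c_1$, $(1,1,0)^T$, $(1,-1,0)^T$ form a triangular frame.
\end{example}

\begin{example}
On the symmetric $m\times m$ matrices, $m\geq2$, let $p(X)=\det(X)\prod_{i<j}X_{ij}$ and $e=I+\one\one^T$. Then $\lplus$ is the doubly nonnegative cone. Its rank-one elements are diagonal, so there is no scaled Jordan frame. The matrix units $E_{11},\ldots,E_{mm}$, followed by the matrices $E_{ij}+E_{ji}$ with $i<j$, form a triangular frame.
\end{example}

\begin{example}\label{vinberg}
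On $\R^5$, let $p=(xs-u^2)(xt-v^2)$, and let $e$ have coordinates $x=s=t=1$ and $u=v=0$. This is the minimal polynomial of Vinberg's cone. Differentiating in $s$ and then in $t$ gives a rank-one chain ending at $x^2$. This chain is maximal and has length $2$, while $n=4$.
\end{example}

Geometrically, each step of a chain replaces the cone by one of its tangent cones.

\begin{proposition}\label{tangent}
Let $c$ be a rank-one element and $q=\partial_cp$. Then
\[ p(x+tc)=p(x)+tq(x),\qquad q(x+tc)=q(x),\qquad \lpp(q)=\lpp(p)+\R c. \]
\end{proposition}

\begin{proof}
The first two identities follow from $\partial_c^2p=0$. The second, together with Proposition \ref{derivative}, gives $\lpp(p)+\R c\subseteq\lpp(q)$. Conversely, let $y\in\lpp(q)$. As $q$ is positive on the segment $[e,y]$, the polynomial $p$ is positive on $[e,y]+tc$ for large $t>0$. This segment contains $e+tc\in\lpp(p)$, and so $y+tc\in\lpp(p)$.
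\end{proof}

We next show that no choice of a rank-one element is a wrong one.

\begin{theorem}\label{core}\textup{(Uniqueness of the core)}
All maximal rank-one chains end at the same polynomial, up to a positive factor. We call this polynomial the \emph{core} of $p$.
\end{theorem}

\begin{proof}
We use induction on the degree. The assertion is clear if there is no rank-one element, and in particular in degree zero. Otherwise, consider two maximal chains beginning with $c$ and $c'$. We may assume that $\tr(c)=\tr(c')=1$.

If $\partial_c\partial_{c'}p=0$, then $\partial_{c-c'}^2p=0$. So $c-c'$ has rank at most one and trace zero, and therefore has rank zero. Thus $\partial_cp=\partial_{c'}p$, and the induction hypothesis applies.

If $\partial_c\partial_{c'}p\neq0$, then $c'$, which lies in $\lplus(\partial_cp)$, is a rank-one element for $\partial_cp$. Likewise, $c$ is a rank-one element for $\partial_{c'}p$. By induction, both $\partial_cp$ and $\partial_{c'}p$ have the same core as $\partial_c\partial_{c'}p$.
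\end{proof}

\section{Optimal barriers}

\subsection{A lower bound from frames}

Define
\begin{equation}\label{kappa}
\kappa(p)=\sup\bigg\{\sum_{i=1}^N\lambda_1^x(a_i):\ N\geq1,\ \ a_i\in\lplus,\ \ x=\sum_{i=1}^Na_i\in\lpp\bigg\},
\end{equation}
and put $\kappa=0$ in degree zero. By \eqref{gauge}, $\kappa(p)$ depends only on the cone. Each sum in \eqref{kappa} is at most $\sum_i\tr^x(a_i)=n$, with equality exactly when every $a_i$ has rank at most one. So a scaled Jordan frame exists if and only if the value $n$ is \emph{attained} in \eqref{kappa}.

Parts $(b)$ and $(c)$ of Proposition \ref{basic} give Nesterov's lower bound \cite{nesterov04} in the form
\begin{equation}\label{lower}
\kappa(p)\leq\nu^*(p).
\end{equation}

\begin{theorem}\label{kappastep}
If $c$ is a rank-one element, then $\kappa(p)\geq1+\kappa(\partial_cp)$.
\end{theorem}

\begin{proof}
For $n=1$, take $N=1$ and $a_1=e$. Let $n\geq2$ and $q=\partial_cp$. Take $b_1,\ldots,b_N\in\lplus(q)$ with sum $y\in\lpp(q)$, and let $\alpha_i$ be the largest eigenvalue of $b_i$ in $(\V,q,y)$. We must show that $\kappa(p)\geq1+\sum_i\alpha_i$.

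Replacing $b_i$ by $(1-\varepsilon)b_i+\varepsilon y/N$ changes $\alpha_i$ arbitrarily little, so we may assume that $b_i\in\lpp(q)$. Adding multiples of $c$ to the $b_i$, and hence to $y$, does not change the $\alpha_i$. By Proposition \ref{tangent}, we may therefore assume that $b_i\in\lpp(p)$.

For $t>0$, consider the decomposition $x=tc+b_1+\cdots+b_N$ in $\lplus(p)$. Since $\lplus(p)\subseteq\lplus(q)$ and $\lplus(q)$ is invariant under translation by $c$, formula \eqref{gauge} gives $\lambda_1^x(b_i)\geq\alpha_i$. Also,
\[ \lambda_1^x(tc)=\tr^x(tc)=\frac{tq(y)}{p(y)+tq(y)}. \]
Letting $t\to\infty$ completes the proof.
\end{proof}

\subsection{Two constructions of barriers}

The first construction lifts an arbitrary barrier from a derivative cone. In the language of \cite[Section 5.1]{nn}, it says that $p/q$ is $1$-compatible with that cone. Fawzi and Saunderson \cite{fs} obtained compatibility from expansions like \eqref{schur} in the setting of quantum entropies. We give a direct proof.

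\begin{theorem}\label{lift}
Let $a\in\lplus$ have positive rank, let $q=\partial_ap$, and let $G$ be any $\nu$-barrier for $\lplus(q)$. Then
\[ F=-\log(p/q)+G \]
is a $(\nu+1)$-barrier for $\lplus(p)$. Consequently, $\nu^*(p)\leq1+\nu^*(\partial_ap)$.
\end{theorem}

\begin{proof}
Fix $x\in\lpp(p)$ and $h\in\V$, and use the notation of \eqref{schur}. Put
\[ b=\Big(\sum_jb_j^2\Big)^{1/2},\qquad \rho=\big(D^2G(x)[h]\big)^{1/2}. \]
By Proposition \ref{basic}$(a)$, $|\mu_j|\leq\rho$ for all $j$. By \eqref{schur}, the first three derivatives of $-\log(p/q)$ at $x$ along $h$ are
\[ -\beta,\qquad \beta^2+2b^2,\qquad -2\Big(\beta^3+3\beta b^2+3\sum_jb_j^2\mu_j\Big). \]
In terms of the symmetric matrix $S=\begin{pmatrix}|\beta|&b\\ b&\rho\end{pmatrix}$, we obtain
\begin{align*}
D^2F(x)[h]&=\beta^2+2b^2+\rho^2=\trace(S^2),\\
\tfrac12\big|D^3F(x)[h]\big|&\leq|\beta|^3+3|\beta|b^2+3\rho b^2+\rho^3=\trace(S^3).
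\end{align*}
Thus $F$ is convex. Since $\trace(S^3)\leq\trace(S^2)^{3/2}$, the first inequality in \eqref{sc} holds. For the second,
\[ \big(DF(x)[h]\big)^2\leq\big(|\beta|+\sqrt{\nu}\rho\big)^2\leq(1+\nu)(\beta^2+\rho^2)\leq(1+\nu)D^2F(x)[h]. \]

It remains to examine the boundary. Since $\lambda_1^x(a)x-a\in\lplus(p)$ has nonnegative trace,
\[ \frac{q(x)}{p(x)}=\tr^x(a)\geq\lambda_1^x(a)\geq\frac{\tr(a)}{\tr(x)}. \]
So $-\log(p/q)$ is bounded below on bounded subsets of $\lpp(p)$. Let $x$ tend to a boundary point $x_0$ of $\lplus(p)$. If $x_0\in\lpp(q)$, then $p/q\to0$ while $G$ stays bounded. Otherwise $x_0$ is a boundary point of $\lplus(q)$, and $G\to\infty$. In both cases $F\to\infty$.
\end{proof}

The second construction applies when there is no rank-one element. Define
\[ \theta(p)=\max\{\lambda_1(a): a\in\lplus,\ \tr(a)=1\}. \]
The maximum is attained, because the feasible set is compact modulo the subspace of rank-zero elements. Hence $1/n\leq\theta(p)\leq1$, and $\theta(p)=1$ if and only if a rank-one element exists.

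\begin{theorem}\label{gain}\textup{(A better barrier in the absence of rank-one elements)}
Suppose that $(\V,p,e)$ has no rank-one element. Put $\theta=\theta(p)$ and
\[ \gamma=\tfrac15\big(\theta^{-1/2}-1\big)^2>0. \]
Then $G=-\log p+\gamma\log\tr$ is an $(n-\gamma)$-barrier for $\lplus$.
\end{theorem}

\begin{proof}
We have $n\geq2$, since otherwise $e$ has rank one. Fix $x\in\lpp$ and $h\in\V$. Scaling both by the same factor, we may assume that $\tr(x)=1$. Write $\mu_j=\lambda_j^x(h)$. Replacing $h$ by $-h$ if necessary, we may assume that $\mu_1=\max_j|\mu_j|$. Put
\[ s=\tr(h),\qquad \sigma=\big(\mu_2^2+\cdots+\mu_n^2\big)^{1/2}. \]
Then
\begin{equation}\label{derivs}
D^2G(x)[h]=\mu_1^2+\sigma^2-\gamma s^2,\qquad D^3G(x)[h]=-2\Big(\sum_j\mu_j^3-\gamma s^3\Big).
\end{equation}
The main point is that $s$ can be bounded without using the dominant eigenvalue $\mu_1$. We claim that
\begin{equation}\label{key}
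|s|\leq\frac{\sqrt\theta}{1-\sqrt\theta}\,\sigma,\qquad\text{that is,}\qquad \gamma s^2\leq\tfrac15\sigma^2.
\end{equation}

Apply Proposition \ref{hv} to $x$ and $h$ in the direction $e$. This gives matrices $X$ and $H$, with $X$ positive definite. Diagonalizing them simultaneously by a congruence, we find a basis $v_1,\ldots,v_n$ of $\R^n$ with
\[ X=\sum_jv_jv_j^T,\qquad H=\sum_j\mu_jv_jv_j^T. \]
The numbers $w_j=\|v_j\|^2$ satisfy
\[ \sum_jw_j=1,\qquad \sum_jw_j\mu_j=s,\qquad 0<w_j\leq\lambda_1(x)\leq\theta. \]
In particular, $|s|\leq\mu_1$ and $\sum_jw_j^2\leq\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|s-w_1\mu_1|\leq\sqrt\theta\,\sigma.
\end{equation}
As $w_1\mu_1\geq0$, this gives $s\geq-\sqrt\theta\,\sigma$.

For an upper bound, consider $a=h-\mu_nx$. It has the same eigenvalues as the positive semidefinite matrix $\sum_j(\mu_j-\mu_n)v_jv_j^T$. Hence $a\in\lplus$ and
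\[ (\mu_1-\mu_n)w_1\leq\lambda_1(a)\leq\theta\tr(a)=\theta(s-\mu_n). \]
Since $0\leq\theta-w_1\leq\theta$ and $|\mu_n|\leq\sigma$, it follows that
\[ w_1\mu_1\leq\theta s-(\theta-w_1)\mu_n\leq\theta s+\theta\sigma. \]
Together with \eqref{cs}, this yields $(1-\theta)s\leq(\sqrt\theta+\theta)\sigma$. Dividing by $1-\theta$ proves \eqref{key}.

From \eqref{derivs} and \eqref{key}, $D^2G(x)[h]\geq\mu_1^2+\frac45\sigma^2$, so $G$ is convex. Since $|s|\leq\mu_1$,
\[ \tfrac12\big|D^3G(x)[h]\big|\leq\mu_1\big(\mu_1^2+\sigma^2+\gamma s^2\big)\leq\mu_1^3+\tfrac65\mu_1\sigma^2\leq\big(\mu_1^2+\tfrac45\sigma^2\big)^{3/2}. \]
The last step uses $(A+B)^{3/2}\geq A^{3/2}+\frac32A^{1/2}B$ for $A,B\geq0$. This proves the first inequality in \eqref{sc}. The second holds with $\nu=n-\gamma$, by logarithmic homogeneity.

Finally, $\theta\geq1/n$ gives $\gamma<n-1$, and for every $y\in\lpp$,
\[ \exp(-G(y))=\frac{p(e)\prod_j\lambda_j(y)}{\tr(y)^\gamma}\leq p(e)\,\lambda_n(y)\tr(y)^{n-1-\gamma}. \]
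The right side tends to zero at every boundary point of $\lplus$.
\end{proof}

\subsection{The characterization and its consequences}

We can now prove the main result.

\begin{theorem}\label{main}\textup{(Optimality of the hyperbolic barrier)}
For a hyperbolic system $(\V,p,e)$ of degree $n$, the following are equivalent:
\begin{itemize}
\item[$(i)$] $\nu^*(p)=n$.
\item[$(ii)$] No function $-\log p+\gamma\log\ell$, with $\gamma>0$ and $\ell$ a linear form positive on $\lpp$, is a barrier for $\lplus$.
\item[$(iii)$] Every rank-one chain extends to a triangular frame; that is, the core of $p$ is constant.
\item[$(iv)$] The system has a triangular frame.
\item[$(v)$] $\kappa(p)=n$.
\end{itemize}
If these conditions fail, let $q$ be the core of $p$ and let $\ell$ be the trace of $(\V,q,e)$. Then
\begin{equation}\label{better}
-\log p+\gamma\log\ell,\qquad \gamma=\tfrac15\big(\theta(q)^{-1/2}-1\big)^2>0,
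\end{equation}
is a logarithmically homogeneous $(n-\gamma)$-barrier for $\lplus$.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: Such a barrier would be logarithmically homogeneous, with parameter $n-\gamma<n$.

$(ii)\Rightarrow(iii)$: Suppose that a maximal chain $(c_1,\ldots,c_k)$ has $k<n$, and let $q=p_k$. By Theorem \ref{gain}, $-\log q+\gamma\log\ell$ is an $(n-k-\gamma)$-barrier for $\lplus(q)$, with $\gamma$ and $\ell$ as in \eqref{better}. Applying Theorem \ref{lift} $k$ times, we find that
\[ -\sum_{i=1}^k\log\frac{p_{i-1}}{p_i}-\log q+\gamma\log\ell=-\log p+\gamma\log\ell \]
is an $(n-\gamma)$-barrier for $\lplus(p)$. This contradicts $(ii)$, and it also proves the last assertion.

$(iii)\Rightarrow(iv)$: Extend the empty chain.

$(iv)\Rightarrow(v)$: Apply Theorem \ref{kappastep} $n$ times, and recall that $\kappa(p)\leq n$.

$(v)\Rightarrow(i)$: This follows from \eqref{lower} and $\nu^*(p)\leq n$.
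\end{proof}

\begin{remark}
A hyperbolic polynomial of lower degree with the same cone would give a barrier with a smaller parameter. So a triangular frame forces $p$ to be minimal. By Proposition \ref{scaled}, this contains the minimality criteria of \cite{ito, gjs}.

The theorem remains true if only logarithmically homogeneous barriers are admitted, since \eqref{better} is one. For a pointed cone, Legendre duality preserves the parameter of such barriers \cite[Section 2.4]{nn}. Within that class, the same criterion therefore decides whether the conjugate of $-\log p$ is optimal on the dual cone.
\end{remark}

Recall that $p$ is \emph{strictly hyperbolic} if every $x\notin\R e$ has $n$ distinct eigenvalues. Such polynomials form an open dense subset of the hyperbolic polynomials of degree $n$ \cite{nuij}. For $n\geq3$, a rank-one element has a repeated zero eigenvalue. We obtain the following.

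\begin{corollary}\label{generic}
If $p$ is strictly hyperbolic of degree $n\geq3$, then $\nu^*(p)<n$.
\end{corollary}

\begin{remark}
The gain has no positive lower bound depending only on $n$. Let strictly hyperbolic polynomials converge to $x_1x_2\cdots x_n$, with $e=\one$. For $0<\delta<1$, the vectors $a_i=(1-\delta)e_i+(\delta/n)\one$ eventually lie in their cones, and $\sum_i\lambda_1(a_i)\to n-(n-1)\delta$. By \eqref{lower}, the optimal parameters tend to $n$.
\end{remark}

\begin{example}
The polynomial $p(t,X)=\det(t^2I-XX^T)$, with $X$ a real $m\times m$ matrix, $m\geq2$, and $e=(1,0)$, defines the epigraph of the spectral norm. Here $n=2m$ and $\theta(p)=1/m$, so Theorem \ref{gain} gives the gain $(\sqrt m-1)^2/5$. By \cite[Propositions 2.3.6 and 5.4.6]{nn}, $m\leq\nu^*(p)\leq m+1$. Thus the order $1/\theta$ of our gain cannot be improved as $\theta\to0$.
\end{example}

The numbers $\kappa$ and $\nu^*$ depend only on the cone, so we may change the defining polynomial between the steps of a chain. This gives exact values in many cases where $-\log p$ is not optimal.

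\begin{theorem}\label{exact}
For $1\leq i\leq k$, let $c_i$ be a rank-one element of a hyperbolic system $(\V,q_i,e)$. Suppose that $\lplus(q_1)=\lplus(p)$, that $\lplus(q_{i+1})=\lplus(\partial_{c_i}q_i)$ for $i<k$, and that $q_k$ is linear. Then $\nu^*(p)=k$, and this value is attained by the barrier
\[ -\sum_{i=1}^k\log\frac{q_i}{\partial_{c_i}q_i}. \]
\end{theorem}

\begin{proof}
Starting with the zero function on $\lplus(\partial_{c_k}q_k)=\V$, apply Theorem \ref{lift} $k$ times. This shows that the displayed function is a $k$-barrier. Applying Theorem \ref{kappastep} $k$ times gives $\kappa(p)\geq k$. Now use \eqref{lower}.
\end{proof}

\begin{remark}
A rank-one element keeps its rank on passage to the minimal polynomial \cite[Proposition 3.10]{gjs}, so each $q_i$ may be taken minimal. In Example \ref{vinberg}, we replace $x^2$ by $x$, make one more step, and obtain $\nu^*=3$. The theorem is modeled on the recursive construction of G\"uler and Tun\c{c}el \cite{gt} for homogeneous cones, but it requires no automorphisms.
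\end{remark}

In \cite{gjs}, a scaled Jordan frame is shown to pass to all derivative polynomials $p^{(m)}=\partial_e^mp$. The core gives a complete account of these derivatives.

\begin{corollary}\label{derivatives}
Let the core $q$ of $p$ have degree $d$, and let $0\leq m\leq n-1$.
\begin{itemize}
\item[$(a)$] If $d=0$, then $-\log p^{(m)}$ is optimal for $\lplus(p^{(m)})$.
\item[$(b)$] If $d>0$ and $q$ is a power of a linear form, then it is optimal if and only if $m\geq d-1$.
\item[$(c)$] In all other cases, it is optimal if and only if $m\geq d-2$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $(c_1,\ldots,c_{n-d})$ be a maximal chain for $p$. We have $\partial_{c_i}^2p_{i-1}^{(m)}=0$, and $\partial_{c_i}p_{i-1}^{(m)}=p_i^{(m)}$ is positive at $e$ whenever $i\leq n-m$. By \eqref{rankone}, the first $\min\{n-d,n-m\}$ elements form a chain for $p^{(m)}$. If $m\geq d$, this is a triangular frame. If $m<d$, then $p^{(m)}$ has the same core as $q^{(m)}$. By Theorem \ref{main}, it remains to decide when $q^{(m)}$ has a triangular frame.

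For $m=d-1$ it has one, being linear. For $m\leq d-3$ it has no rank-one element. Indeed, for a polynomial of degree at least four, every rank-one element of its derivative is a rank-one element of the polynomial itself; see \cite[Theorem 12]{renegar} or \cite[Proposition 3.11]{gjs}.

For $m=d-2$, the polynomial $q^{(m)}$ is quadratic. It has a triangular frame exactly when some $x$ has two distinct eigenvalues for it, since subtracting a multiple of $e$ then gives a rank-one element. The discriminant of $t\mapsto q^{(d-2)}(te-x)$ is a positive multiple of $\sum_{i<j}(\mu_i-\mu_j)^2$, where the $\mu_i$ are the eigenvalues of $x$ for $q$. This vanishes for all $x$ if and only if $q$ is a power of a linear form.
\end{proof}

\subsection{Uniqueness of the optimal barrier}

A scaled Jordan frame does more than fix the optimal parameter. It also determines the barrier on the span of the rank-one elements.

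\begin{theorem}\label{unique}
Suppose that $(\V,p,e)$ has a scaled Jordan frame, and let $\W$ be the span of all rank-one elements. If $F$ is any $n$-barrier for $\lplus$, then $F+\log p$ is constant on $\W\cap\lpp$.
\end{theorem}

\begin{proof}
Put $u=F+\log p$. For a rank-one element $c$, we have $D(\log p)(x)[c]=\lambda_1^x(c)$. So Proposition \ref{basic}$(c)$ gives $Du(x)[c]\leq0$ throughout $\lpp$.

We first show that if $Du(x)[c]=0$ at one point $x$, then $u$ is constant on $(x+\R c)\cap\lpp$. This set is a ray $\{x_0+tc:t>0\}$, on which $p$ is a positive multiple of $t$. Write $x=x_0+\tau c$ and $f(t)=F(x_0+tc)$. By Proposition \ref{basic}, $f''(t)\geq t^{-2}$ and $f'(t)\leq0$ for all $t>0$. By assumption, $-f'(\tau)=1/\tau$. Integrating $f''$ over $[\tau,\infty)$ shows that $f''(t)=t^{-2}$ for $t\geq\tau$. By \eqref{sc}, the function $(f'')^{-1/2}$ is $1$-Lipschitz. Hence $f''(t)^{-1/2}\geq\tau-(\tau-t)=t$ for $t<\tau$. Thus $f''(t)=t^{-2}$ and $f'(t)=-1/t$ for all $t>0$, as required.

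Now choose rank-one elements $c_1,\ldots,c_N$ that span $\W$ and have their sum in $\lpp$. For $0\leq i\leq N$, let
\[ \Omega_i=\lpp\cap\Big\{\sum_jz_jc_j:\ z_j\in\R\text{ for }j\leq i,\ \ z_j>0\text{ for }j>i\Big\}. \]
These sets are nonempty, convex, and open in $\W$, and $\Omega_N=\W\cap\lpp$. For $x=\sum_jz_jc_j$ with all $z_j>0$, Proposition \ref{basic}$(b)$ gives
\[ 0\leq DF(x)[x]+n=Du(x)[x]=\sum_jz_j\,Du(x)[c_j]. \]
Every term on the right is nonpositive, so all of them vanish. Thus $u$ is constant on $\Omega_0$.

Suppose that $u$ is constant on $\Omega_{i-1}$, and let $y\in\Omega_i$. For large $t$, the point $x=y+tc_i$ lies in $\Omega_{i-1}$, so $Du(x)[c_i]=0$. By the first part of the proof, $u(y)=u(x)$. Induction on $i$ completes the proof.
\end{proof}

\begin{corollary}
If the rank-one elements span $\V$, then $-\log p$ is the only $n$-barrier for $\lplus$, up to an additive constant. This applies to every ROG-cone, in particular to every symmetric cone with its determinant, and to all of their derivative systems of positive degree.
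\end{corollary}

\begin{proof}
The sum of a basis consisting of rank-one elements lies in $\lpp$, so Theorem \ref{unique} applies with $\W=\V$. By \eqref{rankone}, a rank-one element for $p$ is one for $p^{(m)}$ when $m\leq n-1$.
\end{proof}

\section{Spectrahedral cones and moment relaxations}

Let $M$ be a linear map from $\V$ to the real symmetric (or complex Hermitian) $n\times n$ matrices, with $M(e)$ positive definite. Then $p=\det M$ is hyperbolic, $\lplus=\{x:M(x)\succeq0\}$, and the rank of $x$ is the matrix rank of $M(x)$.

\begin{corollary}\label{lmi}
The barrier $-\log\det M$ is optimal if and only if, after a congruence transformation of $M$, there are $c_1,\ldots,c_n\in\V$ such that
\begin{equation}\label{staircase}
M(c_j)=\begin{pmatrix}*&*&*\\ *&1&0\\ *&0&0\end{pmatrix}\qquad(1\leq j\leq n),
\end{equation}
where the diagonal blocks have sizes $j-1$, $1$, and $n-j$.
\end{corollary}

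\begin{proof}
An element $c$ is a rank-one element exactly when $M(c)$ is congruent to $\diag(1,0,\ldots,0)$. After this congruence, $\partial_c\det M$ is the determinant of the pencil obtained by deleting the first row and column. Congruences of this smaller pencil do not disturb the form of $M(c)$. By induction, triangular frames are exactly the sequences that can be brought to the form \eqref{staircase}. Apply Theorem \ref{main}.
\end{proof}

Sequences of the form \eqref{staircase} are known in the study of degenerate semidefinite programs. They are the regularized facial reduction sequences of Liu and Pataki \cite{liupataki} with $n$ nontrivial steps.

\begin{example}\label{ppt}
On the Hermitian matrices acting on $\mathbb{C}^k\otimes\mathbb{C}^l$, let $p(X)=\det(X)\det(X^\Gamma)$ and $e=I$, where $X^\Gamma$ is the partial transpose. Then $\lplus$ is the cone of states with positive partial transpose. For $X\in\lplus$, the matrices $X$ and $X^\Gamma$ are positive semidefinite and have the same trace, so $\theta(p)\leq1/2$. Hence the standard barrier of this cone is never optimal.
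\end{example}

We now consider the cones that occur in Lasserre's relaxations \cite{lasserre}, written in homogeneous form. Let $\F_j$ be the space of real forms of degree $j$ on $\R^m$, where $m\geq2$. Fix $r\geq1$ and forms $g_i\in\F_{2r_i}$, with $1\leq r_i\leq r$ for $1\leq i\leq k$. Assume that all the $g_i$ are positive at some common point. Put $g_0=1$ and $r_0=0$. For $y$ in the dual space $\V=\F_{2r}^*$, let $M_i(y)$ be the matrix of the bilinear form
\[ (f,f')\mapsto y(g_iff')\quad\text{on }\F_{r-r_i}. \]
Let $M=M_0\oplus\cdots\oplus M_k$, a pencil of size $n=\sum_{i=0}^k\dim\F_{r-r_i}$. Integration over a small ball on which all the $g_i$ are positive gives an element $e$ with $M(e)$ positive definite. The function $-\log\det M$ is the barrier used for these cones in \cite{nesterov00, papp}.

\begin{theorem}\label{moment}
In this setting, the following hold for $p=\det M$:
\begin{itemize}
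\item[$(a)$] If $g_1,\ldots,g_k$ have no common zero in $\R^m\setminus\{0\}$, then $\nu^*(p)<n$.
\item[$(b)$] If they have a common zero $\xi\neq0$ at which their gradients are linearly independent, then $\nu^*(p)=n$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Suppose that $y$ is a rank-one element. Products of elements of $\F_r$ span $\F_{2r}$, so $M_0(y)\neq0$. Hence $M_0(y)$ has rank one and $M_i(y)=0$ for $i\geq1$. Write $y(ff')=\phi(f)\phi(f')$, where $\phi$ is a nonzero linear functional on $\F_r$.

The $r$th powers of linear forms span $\F_r$. We can therefore choose coordinates $z_1,\ldots,z_m$, and the sign of $\phi$, so that $\phi(z_1^r)=1$. Put $\xi_j=\phi(z_1^{r-1}z_j)$. For $f\in\F_{r-1}$, the identity $(z_jf)\,z_1^r=(z_1f)(z_1^{r-1}z_j)$ gives $\phi(z_jf)=\xi_j\phi(z_1f)$. It follows that $\phi$, and hence $y$, is evaluation at $\xi$, where $\xi_1=1$. Now $M_i(y)=0$ gives $g_i(\xi)=0$ for all $i\geq1$, a contradiction. So Theorem \ref{gain} applies.

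$(b)$ By Euler's identity, the gradients at $\xi$ lie in $\xi^\perp$. So the affine hyperplane $\xi+\xi^\perp$ has local analytic coordinates $w_1,\ldots,w_{m-1}$, centered at $\xi$, with $w_i=g_i$ for $1\leq i\leq k$. Order the monomials in $w$ first by degree and then lexicographically. A nonzero form $f$ has a nonzero Taylor series in $w$; let $v(f)$ be the exponent of the smallest monomial in it. Then $v(ff')=v(f)+v(f')$.

By Gaussian elimination, each $\F_{r-r_i}$ has a basis on which $v$ takes distinct values and whose smallest monomials have coefficient one. Give the basis element $f$ of the $i$th block the label $v(g_i)+2v(f)$. Labels within a block are distinct. Labels from different blocks differ modulo $2$, because $v(g_0)=0$ and $v(g_i)$ is the $i$th coordinate vector. Arrange all $n$ basis elements so that their labels satisfy $\beta_1<\cdots<\beta_n$.

Let $c_j\in\V$ be the functional that extracts the coefficient of $w^{\beta_j}$. Consider the $(a,b)$ entry of $M(c_j)$, where $a,b\geq j$. It is zero if the two basis elements belong to different blocks. Otherwise, it is the coefficient of $w^{\beta_j}$ in a series whose smallest monomial has exponent $(\beta_a+\beta_b)/2$ and coefficient one. This exponent exceeds $\beta_j$ unless $a=b=j$. So \eqref{staircase} holds, and Corollary \ref{lmi} applies.
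\end{proof}

By Sard's theorem, one of the two cases holds for generic constraints. Case $(b)$ covers, at every order $r$, the ball defined by $z_1^2-z_2^2-\cdots-z_m^2\geq0$ and the box defined by $z_1^2-z_i^2\geq0$, $2\leq i\leq m$. For $k\geq1$, the proof of $(a)$ shows that $M_1$ vanishes on every rank-one element. These cones therefore have no scaled Jordan frame.

\begin{corollary}
Given a rational symmetric pencil $M$ and a rational $e$ with $M(e)$ positive definite, it is NP-hard to decide whether $-\log\det M$ is an optimal barrier.
\end{corollary}

\begin{proof}
We reduce from the partition problem: given integers $\alpha_1,\ldots,\alpha_N$, decide whether $\sum_i\alpha_iz_i=0$ for some $z\in\{-1,1\}^N$. In the variables $z_0,\ldots,z_{N+1}$, take $r=1$ and
\[ g_i=z_0^2-z_i^2\quad(1\leq i\leq N),\qquad g_{N+1}=z_0^2-2\Big(\sum_{i=1}^N\alpha_iz_i\Big)^2-z_{N+1}^2. \]
The pencil $M$ has size $2N+3$ and can be written down in polynomial time. For $e$, take the functional with $M_0(e)=\diag(2+2\sum_i\alpha_i^2,1,\ldots,1)$.

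A nonzero common real zero has $z_0\neq0$, and we may scale it so that $z_0=1$. Then $z_1,\ldots,z_N\in\{-1,1\}$. Since $\sum_i\alpha_iz_i$ is an integer, the last equation holds exactly when this sum is zero and $z_{N+1}=\pm1$. At such a point, the Jacobian with respect to $z_1,\ldots,z_{N+1}$ is triangular and nonsingular. By Theorem \ref{moment}, the barrier is optimal if and only if the partition problem has a solution.
\end{proof}

When there is no triangular frame, our results do not determine $\nu^*(p)$ in general. If the core $q$ has degree $d$, Theorems \ref{kappastep} and \ref{lift} give
\[ n-d+\kappa(q)\leq\nu^*(p)\leq n-d+\nu^*(q). \]

\gap
\noindent\textbf{Problem:} Is the second inequality always an equality? What is the optimal parameter of the cone in Example \ref{ppt}?

\end{document}
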